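# Bounds on the smallest Hamiltonian control that decouples all-to-all Kuramoto oscillators with higher-order interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excessive synchronization can be harmful. Hamiltonian control aims to remove it with a feedback that makes the coupled system conjugate to the uncoupled one. Moriamé, Lucas and Carletti derived such a feedback, as a formal series, for the higher-order Kuramoto model, and tested its first term numerically. Here we ask how small a feedback that achieves the conjugacy exactly can be. We consider $N$ all-to-all coupled oscillators, all controlled, with independent frequencies uniform on $[0,1]$. Our statements hold with probability tending to one as $N\to\infty$. For pairwise coupling $K_1=N^{-\beta}$, $0<\beta<1$, and triadic coupling $K_2=O(K_1)$, the least amplitude has exact order $K_1/N$. For fixed $K_1$ and $K_2=0$, it tends to zero if and only if $K_1\le 2/\pi$, which is Kuramoto's critical coupling. For $K_1\ne0,2/\pi$, both alternatives persist under sufficiently weak triadic coupling. The least amplitude also tends to zero when $K_1=0$ and $K_2<1/(4\pi)$.

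## I. Introduction

Populations of oscillators often settle on a common rhythm, and the Kuramoto model [2] is the standard setting in which to study this transition. Interactions among three or more units can change the transition substantially [3]. Since a common rhythm is sometimes pathological, as in epilepsy, one would like to suppress it with a weak signal.

Hamiltonian control [4,5] is designed for this purpose. Given a perturbed integrable Hamiltonian $H_0+V$, it supplies a term $f=O(V^2)$ such that, in the absence of resonances, $H_0+V+f$ is conjugate to $H_0$. The embedding of Witthaut and Timme [6] allowed the method to be applied to pairwise Kuramoto oscillators [7,8]. Moriamé, Lucas and Carletti [1] extended it to higher-order interactions, and Ref. [9] measured numerically the gain that a simplified pairwise version needs.

These applications keep only the first term of a formal series, so the conjugacy is not established. Moreover, the constant in $O(V^2)$ depends on $N$. At full synchrony, the dominant pairwise term of Ref. [1] has modulus
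$$\frac{K_1^2}{2N}\Big|\sum_{j\ne i}\frac1{\omega_j-\omega_i}\Big|.$$
The closest two of $N$ random frequencies are about $N^{-2}$ apart and contribute a term of order $K_1^2N$. Vittot's estimates [4] involve the same denominators. The dependence on $N$ of KAM estimates for the Kuramoto model is listed as an open problem in Ref. [10].

In this paper we bound the least amplitude $\delta_N$ of any feedback that achieves the conjugacy exactly. We use the all-to-all setting of Ref. [1], with uniform random frequencies and all nodes controlled. For $K_1=N^{-\beta}$, $0<\beta<1$, and $K_2=O(K_1)$, we show that $\delta_N$ has order $K_1/N$. The best control is therefore linear in the coupling, but $N$ times weaker than it. At fixed coupling, in an explicit region of parameters, we construct controls whose amplitude vanishes as $N\to\infty$. For $K_2=0$ this region extends up to the synchronization threshold, and we prove that no control can go further.

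The closest earlier result on the dynamical side is Dietert's [11]. For the pairwise continuum model with square-integrable data, he proves that the order parameter is square integrable in time if $K_1<2/\int_0^\infty|\hat g|$, where $g$ is the frequency density. That integral diverges for the uniform density, and we need an estimate for all initial phases at finite $N$. We nevertheless use his weighted Fourier energy. We also borrow adiabatic switching [12], tree expansions [13], the Möbius structure of sinusoidal coupling [14], and the idea behind the nonlinear Plancherel identity [15].

Section II presents the model and Sec. III constructs the control. The results are stated in Sec. IV and discussed in Sec. V. Their proofs are in the appendices.

## II. The higher-order Kuramoto model

We study the all-to-all model of Ref. [1] on $\mathbb T^N$:
$$\dot\theta_i=\omega_i+v_i(\theta)+h_i(\theta),\tag{1}$$
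$$v_i=\frac{K_1}{N}\sum_k\sin(\theta_k-\theta_i)+\frac{K_2}{N^2}\sum_{j,k}\big[\sin(\theta_j+\theta_k-2\theta_i)+\sin(2\theta_j-\theta_k-\theta_i)\big].\tag{2}$$
Here $K_1,K_2\ge0$, the sums are unrestricted, and $h$ is the control. As in the simulations of Ref. [1], the $\omega_i$ are independent and uniform on $[0,1]$. We write "w.h.p." for "with probability tending to one as $N\to\infty$".

Let $\iota=\sqrt{-1}$, $Z_l=N^{-1}\sum_je^{\iota l\theta_j}$ and $R=|Z_1|$. Then
$$v_i=\operatorname{Im}\big(F_1e^{-\iota\theta_i}+F_2e^{-2\iota\theta_i}\big),\qquad F_1=K_1Z_1+K_2Z_2\bar Z_1,\qquad F_2=K_2Z_1^2.\tag{3}$$

The symbol $\|\cdot\|$ denotes the maximum norm on $\mathbb R^N$ and the induced matrix norm. For a function on $\mathbb T^N$ it includes a supremum over $\theta$. Thus the *amplitude* $\|h\|$ is the largest signal that any node may have to receive. With $K:=K_1+2K_2$,
$$\|v(\theta)\|\le KR(\theta),\qquad \|Dv\|\le4K.\tag{4}$$

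## III. Hamiltonian control theory

### A. Exact controls

We call a smooth feedback $h$ *exact* if there is a diffeomorphism $\Phi=\mathrm{id}+u$ of $\mathbb T^N$, with $u$ periodic, such that
$$D\Phi\,\omega=(\omega+v+h)\circ\Phi.\tag{5}$$
The solutions of Eq. (1) are then $\Phi(\varphi+\omega t)$. In particular, $\theta_i(t)-\omega_it$ stays bounded for every node and every initial condition.

This is the goal of Hamiltonian control, restricted to the invariant torus. Indeed, let $p_i=I_i-\frac12$, where $I_i$ are the actions. The Hamiltonian of Ref. [1] is $H_0+p\cdot v+V_2$, with $H_0=\omega\cdot I$ and $V_2=O(|p|^2)$. Adding $f=p\cdot h-V_2$ induces the control $h$ on the torus $p=0$. If $h$ is exact, the cotangent lift of $\Phi$ conjugates the resulting Hamiltonian to $H_0$.

We define
$$\delta_N(K_1,K_2):=\inf\{\|h\|:\ h\text{ exact}\}.$$
The trivial control $h=-v$ gives $\delta_N\le K$. A control can also absorb a change of coupling, so
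$$|\delta_N(K_1,K_2)-\delta_N(K_1',K_2')|\le|K_1-K_1'|+2|K_2-K_2'|.\tag{6}$$

All our lower bounds use one obstruction.

**Lemma 1.** *Suppose that the flow of Eq. (1) maps a nonempty compact set $\mathcal T\ne\mathbb T^N$ into its interior for all $t>0$. Then $h$ is not exact.*

*Proof.* Under an exact control every point is recurrent. But for $t\ge1$, the orbit of a boundary point of $\mathcal T$ lies in the time-one image of $\mathcal T$, which is a compact subset of the interior. ∎

### B. Construction of the control

We avoid small denominators by switching the coupling on slowly in an auxiliary system. Fix a smooth field $w$ and a rate $\epsilon>0$, and solve
$$\dot\theta=\omega+\lambda e^{\epsilon t}w(\theta),\qquad \theta(t)-\omega t\to\varphi\quad\text{as }t\to-\infty.\tag{7}$$
Set $\Phi_\lambda(\varphi)=\theta(0)$. The following is a classical counterpart of the Gell-Mann–Low identity [12].

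**Lemma 2.** *Each $\Phi_\lambda$ is a diffeomorphism, and*
$$\epsilon\lambda\,\partial_\lambda\Phi_\lambda+D\Phi_\lambda\,\omega=\omega+\lambda\, w\circ\Phi_\lambda.\tag{8}$$
*Hence the following control is exact:*
$$h=w-v-\epsilon\,\big(\partial_\lambda\Phi_\lambda|_{\lambda=1}\big)\circ\Phi_1^{-1}.\tag{9}$$

*Proof.* With $x=\theta-\omega t$ and $z=e^{\epsilon t}$, Eq. (7) becomes
$$\frac{dx}{dz}=\frac\lambda\epsilon\,w(x+\epsilon^{-1}\omega\log z),\qquad x(0)=\varphi.$$
The right side and each of its $x$-derivatives are bounded. So $\Phi_\lambda$ is a diffeomorphism that depends smoothly on $\lambda$. Translating time in Eq. (7) gives $\theta(t)=\Phi_{\lambda e^{\epsilon t}}(\varphi+\omega t)$. Differentiation at $t=0$ yields Eq. (8), and $\lambda=1$ yields Eq. (5). ∎

The feedback (9) is autonomous and requires no non-resonance condition. It remains to choose $w$ and $\epsilon$ so that it is small.

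## IV. Results

### A. Optimal amplitude at weak coupling

In this subsection the couplings may depend on $N$.

**Theorem 1.**

*(a) If $0<K\le1/460$, then w.h.p.*
$$\delta_N\le\max\Big\{e^{-1/(460K)},\ \frac{42K\log^2N}{N}\Big\}.$$

*(b) If $NK_1\to\infty$, $K_1\log^6N\to0$ and $K_2=O(K_1)$, then w.h.p. $\delta_N\ge(1-o(1))K_1/N$.*

*(c) If $K_1=N^{-\beta}$ with $0<\beta<1$ fixed and $K_2=O(K_1)$, there is a constant $C$ such that w.h.p.*
$$(1-o(1))\frac{K_1}N\le\delta_N\le C\,\frac{K_1}N.$$

The upper bounds use Eq. (9) with $w=v$. Part (a) shows that a control smaller than every power of $K$ suffices if $N\to\infty$ first. The lower bound comes from a nearly resonant pair of oscillators that no weaker control can unlock. Throughout the range of (b), the two bounds differ by a factor $O(\log^2N)$. The proof is in Appendix A.

### B. Vanishing control at fixed coupling

Define
$$\Xi(S):=S\Big[K_1-13K_2-\frac\pi2\big((K_1+K_2)^2+K_2^2\big)e^{K_2S}\Big].$$

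**Theorem 2.** *Fix $K_1,K_2$ such that either*

*(i) $\Xi(S)>\log16$ for some $S>0$, or*

*(ii) $K_1=0$ and $K_2<1/(4\pi)$.*

*Then w.h.p. there is an exact control with $\|h\|\le C(\log N)^{-1/3}$, where $C$ depends only on $K_1,K_2$. Along every controlled orbit, the long-time mean of $R^2$ is $(1+o(1))/N$.*

Condition (i) is open, and for $K_2=0$ it reads $0<K_1<2/\pi$. It therefore holds for each such $K_1$ once $K_2$ is small enough. An example is $(K_1,K_2)=(0.3,0.004)$, with $S=50$.

The construction cancels the coupling where $R$ is small, which is cheap by Eq. (4). We show that over a long time window, every orbit spends little time in the remaining region. The distortion acquired there can then be undone slowly, as in Lemma 2. The proof is in Appendix B.

### C. Impact of the synchronization threshold

**Theorem 3.**

*(a) For each $K_1>2/\pi$ there is $c>0$ such that w.h.p. $\delta_N\ge c$ for all $K_2\le c$.*

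*(b) For all $N\ge2$, $\omega\in[0,1]^N$ and $K_1,K_2\ge0$,*
$$\delta_N\ge\frac12\Big[\frac{K_1}{\sqrt2}+\Big(2-\frac1{\sqrt2}\Big)K_2-1\Big].$$

The proof is in Appendix C. Combining Theorems 2 and 3, and using Eq. (6) at the endpoint, gives a sharp transition.

**Corollary.** *For $K_2=0$ and fixed $K_1$, $\delta_N\to0$ in probability if and only if $K_1\le2/\pi$.*

The value $2/\pi$ is Kuramoto's critical coupling for this frequency distribution, and also its locking threshold [16].

## V. Discussions and conclusions

The corollary gives a control-theoretic meaning to Kuramoto's threshold for uniform frequencies. Up to the threshold, the pairwise model lies within vanishing distance of an exactly decoupled system, uniformly over phase space. Beyond it, the distance stays positive.

At the working point $K_1=K_2=1$ of Ref. [1], we obtain $\frac12\le\delta_N\le3$. No exact control can therefore improve on plain cancellation of the coupling by more than a factor of six. The proof of Theorem 3(b) also applies to time-dependent inputs. Starting from the phases in $[0,0.3]$ used in Ref. [1], every continuous input of amplitude below $\frac12$ leaves $R(t)\ge\cos(\pi/8)>0.92$ forever.

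Our results have several limits. The controls act on every node, use all phases and frequencies, and require the inversion of $\Phi_1$. The upper bounds are asymptotic and their constants are not optimized. Theorem 1(b) does not prevent a weaker, inexact control from making $R$ small.

Two questions remain open. The first is the true decay rate of $\delta_N$ at fixed subcritical coupling. The second is the boundary of the region where $\delta_N\to0$ when $K_2>0$. Condition (i) covers only a thin region, and we have not proved that $\delta_N\to0$ on a full neighborhood of the origin.

## Appendix A: Derivation of the control at weak coupling

### 1. A convergent expansion

For $0<\epsilon\le1$, let $m(\epsilon)$ be the largest number of frequencies in a cell $[q\epsilon,(q+1)\epsilon)$, $q\in\mathbb Z$. Put
$$\Lambda=\frac{7\,m(\epsilon)}{N\epsilon}\log\frac e\epsilon.$$

**Lemma 3.** *Let $\omega\in[0,1]^N$ and $8eK\Lambda\le1$. Then Eq. (8) with $w=v$ has a smooth solution $\mathrm{id}+u$, with $u=\sum_{n\ge1}\lambda^nu^{(n)}$, for $|\lambda|\le1$. At $\lambda=1$,*
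$$\|Du\|\le8K\Lambda<1,\qquad\|\partial_\lambda u\|\le2K\Lambda,\qquad\|\partial_\lambda u-u^{(1)}\|\le8e(K\Lambda)^2.$$
*In particular, $\mathrm{id}+u$ is a diffeomorphism and $\delta_N\le\epsilon\|\partial_\lambda u\|$.*

*Proof.* Write
$$v_i=\frac1{N^2}\sum_{j,k}\sum_\alpha\kappa_\alpha e^{\iota\nu\cdot\theta},\qquad\nu=\alpha_0e_i+\alpha_1e_j+\alpha_2e_k.$$
The type $\alpha$ runs over $\pm(-1,0,1)$, $\pm(-2,1,1)$ and $\pm(-1,2,-1)$, and $\sum_\alpha|\kappa_\alpha|=K$. Each type has $\alpha_2=\pm1$, zero sum, and $\ell^1$ norm at most 4.

Equation (8) says that $(\epsilon n+\omega\cdot\nabla)u^{(n)}$ is the coefficient of $\lambda^{n-1}$ in $v(\varphi+u)$. For example,
$$\epsilon u_i^{(1)}=\frac1{N^2}\sum_{j,k,\alpha}\kappa_\alpha\,\frac{\epsilon}{\epsilon+\iota\nu\cdot\omega}\,e^{\iota\nu\cdot\varphi}.\tag{A1}$$

Expanding $e^{\iota\nu\cdot u}$ and iterating expresses $u_i^{(n)}$ as a sum over plane rooted trees with $n$ vertices. A vertex $x$ carries a type $\alpha^x$ and indices $(i_x,j_x,k_x)$, hence a vector $\nu_x$. The root has $i_x=i$. Every other vertex selects one of the three slots of its parent. It inherits the index in that slot as $i_x$, and contributes $\iota$ times the corresponding entry of the parent's type. Apart from these factors and $e^{\iota\sum_x\nu_x\cdot\varphi}$, the tree has value
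$$\prod_x\frac{\kappa_{\alpha^x}}{N^2\,d_x!\,(\epsilon n_x+\iota\Omega_x)}.$$
Here $d_x$ is the number of children of $x$, $n_x$ is the size of the subtree rooted at $x$, and $\Omega_x$ is the sum of $\nu_y\cdot\omega$ over that subtree.

Let $q_j=\lfloor\omega_j/\epsilon\rfloor$, and let $Q_x$ be the sum of $\nu_y\cdot q$ over the same subtree. Then $|Q_x|\le2n_x/\epsilon$ and $|\Omega_x-\epsilon Q_x|\le2\epsilon n_x$. Consequently,
$$|\epsilon n_x+\iota\Omega_x|\ge\frac\epsilon3\max(3n_x,|Q_x|).$$

Fix the tree, the types, the slots and all the $j_x$. The map $(q_{k_x})_x\mapsto(Q_x)_x$ is injective. Indeed, subtracting the children's values of $Q$ from $Q_x$ gives $\nu_x\cdot q$. Going down from the root, $q_{i_x}$ and $q_{j_x}$ are known, and $\alpha_2^x=\pm1$ then determines $q_{k_x}$.

Each vector $(Q_x)$ thus arises from at most $m(\epsilon)^n$ choices of $(k_x)$. Moreover,
$$\sum_{|Q|\le2n_x/\epsilon}\frac{3}{\epsilon\max(3n_x,|Q|)}\le\frac{7+6\log(1/\epsilon)}{\epsilon}.$$
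Hence the sum of $N^{-2n}\prod_x|\epsilon n_x+\iota\Omega_x|^{-1}$ over all $j_x,k_x$ is at most $\Lambda^n$.

The sum over types and slots contributes at most $K^n4^{n-1}$. By Cayley's formula, the sum of $\prod_x1/d_x!$ over plane trees is $n^{n-1}/n!\le e^{n-1}/n$. The moduli of the Fourier coefficients of $u_i^{(n)}$ therefore add up to at most
$$\frac{K\Lambda}{n}\,(4eK\Lambda)^{n-1}.$$
Its wave vectors have $\ell^1$ norm at most $4n$, and $4eK\Lambda\le\frac12$. So the series and all its derivatives converge for $|\lambda|<2$. Summing over $n$ gives the three bounds. ∎

### 2. Upper bounds

*Proof of Theorem 1(a).* Take $\epsilon=\max\{e^{1-1/(460K)},(\log N)/N\}$. By Chernoff's bound, a given cell holds more than $3N\epsilon$ frequencies with probability at most $e^{-(3\log3-2)N\epsilon}\le N^{-1.29}$. Hence w.h.p. $\Lambda\le21\log(e/\epsilon)$, and $8eK\Lambda\le168e/460<1$. Lemma 3 gives
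$$\delta_N\le2\epsilon K\Lambda\le\min\Big\{\frac{\epsilon}{4e},\ 42K\epsilon\log\frac e\epsilon\Big\}.$$
The two possible values of $\epsilon$ give the two terms in the statement. ∎

*Proof of the upper bound in Theorem 1(c).* Let $\epsilon'=N^{-1-\beta/2}$ and $\epsilon=\epsilon'/\lceil\log N\rceil$. Some $\epsilon'$-cell holds at least $k$ frequencies with probability at most $2N^{1+\beta/2-k\beta/2}$. Thus w.h.p. $m(\epsilon)\le m(\epsilon')\le1+2/\beta$. It follows that $K\Lambda=O(N^{-\beta/2}\log^2N)$ and $\epsilon(K\Lambda)^2=o(K/N)$.

For any real $x$, grouping the frequencies by $\epsilon'$-cells gives
$$\sum_k\frac{\epsilon}{|\epsilon+\iota(\omega_k-x)|}\le m(\epsilon')\Big(3+\frac{2\epsilon}{\epsilon'}\sum_{q=1}^N\frac1q\Big)=O(1).$$
Since $\alpha_2=\pm1$, Eq. (A1) yields $\|\epsilon u^{(1)}\|=O(K/N)$. Lemma 3 concludes the proof. ∎

### 3. Lower bound

We prove Theorem 1(b), which contains the lower bound in (c). Take $\epsilon=1/(N\log^2N)$. A given cell holds at least $k$ frequencies with probability at most $(\log N)^{-2k}$, so w.h.p. $m(\epsilon)\le\log N$. Then $\Lambda=O(\log^4N)$, $K\Lambda\to0$ and $\epsilon(K\Lambda)^2=o(K_1/N)$.

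Let $\|h\|\le K_1/N$, and let $\Phi=\mathrm{id}+u$ be given by Lemma 3 at $\lambda=1$. In the coordinates $\theta=\Phi(\varphi)$, Eq. (1) becomes
$$\dot\varphi=\omega+(D\Phi)^{-1}(\epsilon\partial_\lambda u+h\circ\Phi)=\omega+\epsilon u^{(1)}+h\circ\Phi+o(K_1/N),\tag{A2}$$
uniformly in $\varphi$ and $h$.

Call a pair $a<b$ *close* if $|\omega_a-\omega_b|\le\gamma:=\sqrt{K_1}\,N^{-3/2}$. Note that $\gamma=o(K_1/N)$ and $\gamma=o(\epsilon)$. The number $X$ of close pairs satisfies $\mathbb EX\sim N^2\gamma\to\infty$ and $\operatorname{Var}X\le\mathbb EX+4N^3\gamma^2$. Hence w.h.p. $X\ge\mathbb EX/2$.

Let $Y_{ab}$ be the sum of the moduli of the terms of Eq. (A1) for $i=a,b$, omitting the pairwise terms with $k\in\{a,b\}$. The triadic terms with $j,k\in\{a,b\}$ contribute $O(K_2/N^2)$. In every other term, $\nu\cdot\omega$ contains a frequency other than $\omega_a,\omega_b$ with a nonzero integer coefficient. Integrating over that frequency gives
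$$\mathbb E[Y_{ab}\mid\omega_a,\omega_b]=O\Big(K\epsilon\log\frac1\epsilon+\frac{K_2}{N^2}\Big)=O\Big(\frac{K_1}{N\log N}\Big).$$
By Markov's inequality, the expected number of close pairs with $Y_{ab}>K_1/(N\sqrt{\log N})$ is $o(\mathbb EX)$. So w.h.p. some close pair has $Y_{ab}=o(K_1/N)$.

For this pair put $\psi=\varphi_a-\varphi_b$. The pairwise terms with $k=i$ cancel, and Eqs. (A1)–(A2) give
$$\Big|\dot\psi+\frac{2K_1}{N}\sin\psi\Big|\le2\|h\|+o(K_1/N).$$
Unless $\|h\|\ge(1-o(1))K_1/N$, the flow points strictly inward on the boundary of $\{|\psi|\le\pi/2\}$. Lemma 1 then shows that $h$ is not exact. ∎

## Appendix B: Derivation of the control at fixed coupling

Label the frequencies in increasing order. Let $\eta$ be the supremum of $|\omega_j-s|$ over $j$ and $s\in((j-1)/N,j/N]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. $\eta\le N^{-1/3}$.

We first consider an arbitrary solution on $[0,T]$ of
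$$\dot\theta=\omega+\sigma(t)v(\theta),\qquad 0\le\sigma\le1,\quad\sigma\text{ continuous}.\tag{B1}$$
With $G_m=\sigma F_m$, it obeys $\dot\theta_j=\omega_j+G(t,\theta_j)$, where
$$G(t,x)=\operatorname{Im}\big(G_1e^{-\iota x}+G_2e^{-2\iota x}\big).$$

### 1. Dephasing

**Lemma 4.** *For $l=1,2$,*
$$\int_0^T|Z_l|^2dt\le2\pi\Big(1+\eta T+\int_0^T(|G_1|+|G_2|)\,dt\Big).$$

*Proof.* Define $p(t,s)=e^{\iota l\theta_j(t)}$ for $s\in((j-1)/N,j/N]$, and $p=0$ for $s\notin(0,1]$. This is a unit vector in $L^2(\mathbb R,ds)$. It satisfies $\partial_tp=\iota l(s+\zeta)p$, with $\zeta$ real and $|\zeta|\le\eta+|G_1|+|G_2|$.

Let $\hat p(\xi)=\int pe^{\iota\xi s}ds$, so that $\hat p(0)=Z_l$. Let $P$ be the orthogonal projection onto $\xi>0$. Multiplication by $\iota s$ acts on $\hat p$ as $\partial_\xi$, and $\operatorname{Re}\langle Pp,\iota\zeta Pp\rangle=0$. Therefore
$$\frac1l\frac d{dt}\|Pp\|_{L^2}^2=-\frac{|Z_l|^2}{2\pi}+2\operatorname{Re}\langle Pp,\iota\zeta(1-P)p\rangle\le-\frac{|Z_l|^2}{2\pi}+\sup_s|\zeta|.$$
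Integrate, using $0\le\|Pp\|_{L^2}\le1$. ∎

### 2. Compression of the circle

Regard $G_1,G_2$ as given functions of time. Let $\phi_{t,s}$ be the flow of $\dot x=s+G(t,x)$ from time $0$, and put
$$\ell(s)=\max_x\big[-\log\phi_{T,s}'(x)\big],\qquad B=\int_0^T|G_2|\,dt,\qquad Y=\int_0^T(|G_1|^2+|G_2|^2)\,dt.$$

**Lemma 5.** $\displaystyle\int_0^1\ell(s)\,ds\le\log16+10B+\frac\pi2e^BY.$

*Proof.* Let $c_l(t,s)=\frac1{2\pi}\int e^{\iota l\phi_{t,s}(x)}dx$ and $E(s)=\sum_{l\ge1}|c_l(T,s)|^2/l$.

*Step 1: $\ell\le E+10B+\log16$.* Fix $s$. Write $J_t=\phi_{t,s}'$ and $d_t(x,y)=|e^{\iota\phi_{t,s}(x)}-e^{\iota\phi_{t,s}(y)}|$. If the images of $x,y$ are $\mu\pm\vartheta$, differentiation gives
$$\frac d{dt}\log\frac{d_t(x,y)^2}{J_t(x)J_t(y)}=\sum_{m=1}^22\operatorname{Re}(G_me^{-\iota m\mu})\,(m\cos m\vartheta-\cot\vartheta\sin m\vartheta).$$
The last factor is $0$ for $m=1$ and $-2\sin^2\vartheta$ for $m=2$. Thus, with $J=J_T$,
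$$d_T(x,y)^2=d_0(x,y)^2J(x)J(y)e^{\Delta(x,y)},\qquad|\Delta|\le4B.\tag{B2}$$

The Fourier series of $\log|1-e^{\iota x}|$ shows that $-\log d_T$ has mean $E$ over $(x,y)$. It also shows that $\log d_0$ has mean zero in each variable. By Eq. (B2), the mean of $-\log J$ is at most $E+2B$.

Let $y_*$ maximize $J$. Insert Eq. (B2) in $d_T(y,y_*)\le d_T(x,y)+d_T(x,y_*)$, and use $d_0\le2$ on the right. This gives, for all $x,y$,
$$J(x)\ge\tfrac1{16}\,e^{-8B}\,d_0(y,y_*)^2J(y).$$
Taking logarithms and averaging over $y$ completes Step 1.

*Step 2: $\int_0^1E\,ds\le\frac\pi2e^BY$.* We have $c_0=1$, $c_{-1}=\bar c_1$ and
$$\dot c_l=\iota ls\,c_l+\frac l2\sum_{m=1}^2\big(G_mc_{l-m}-\bar G_mc_{l+m}\big).$$
Following Ref. [11], give $\mathbb C^n$ the product $\langle c,c'\rangle=\sum_{l=1}^nc_l\bar c_l'/l$, with norm $|\cdot|$. For $c=(c_1,\dots,c_n)$,
$$\dot c=(\iota sL+M(t))c+b(t)+\tfrac12G_2\bar c_1e_1+\rho_n.\tag{B3}$$
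Here $L=\operatorname{diag}(1,\dots,n)$ and $b=(G_1/2,G_2,0,\dots,0)$. The matrix $M$ collects the terms with $1\le l\pm m\le n$. It is skew-adjoint and independent of $s$. The remainder $\rho_n$ collects the terms containing $c_{n+1}$ or $c_{n+2}$. The $c_l$ are Fourier coefficients of a smooth density, so $\rho_n\to0$ uniformly on $[0,T]\times[0,1]$.

For complex $s$, let $a(t,s)$ solve $\dot a=(\iota sL+M)a+b$ with $a(0)=0$. It is entire in $s$ and bounded for $\operatorname{Im}s\ge0$. Fix $t\le T$. The function
$$W(s):=2\operatorname{Re}\int_0^t\langle a,b\rangle\,dt'=|a(t,s)|^2+2\operatorname{Im}s\int_0^t\langle La,a\rangle\,dt'$$
is bounded and harmonic in the upper half-plane.

Since $\int_0^t\langle L^{-1}b,b\rangle\le Y/4$, the Cauchy–Schwarz inequality gives, for $y>0$,
$$W(\iota y)^2\le Y\int_0^t\langle La,a\rangle\,dt'\le\frac{Y\,W(\iota y)}{2y}.$$
By the Poisson formula,
$$\int_{\mathbb R}\frac{y^2}{s^2+y^2}|a(t,s)|^2ds=\pi y\,W(\iota y)\le\frac\pi2Y.$$
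Letting $y\to\infty$ yields $\int_{\mathbb R}|a(t,s)|^2ds\le\frac\pi2Y$.

For real $s$ the propagator of $\iota sL+M$ is unitary. Put $\mathcal E_n(t)=(\int_0^1|c(t,s)|^2ds)^{1/2}$. Duhamel's formula for Eq. (B3) and Minkowski's inequality give
$$\mathcal E_n(t)\le\sqrt{\pi Y/2}+\frac12\int_0^t|G_2|\,\mathcal E_n\,dt'+T\sup|\rho_n|.$$
Apply Gronwall's inequality and let $n\to\infty$. ∎

We now return to the solution of Eq. (B1). Put
$$S=\int_0^T\sigma R^2dt,\qquad A=\int_0^T(|G_1|+4|G_2|)\,dt.$$
Equation (3) gives $B=K_2S$ and $Y\le((K_1+K_2)^2+K_2^2)S$. It also gives
$$\frac1N\sum_j\ell(\omega_j)\ge-\frac1N\sum_j\int_0^T\partial_xG(t,\theta_j)\,dt=\int_0^T\operatorname{Re}(G_1\bar Z_1+2G_2\bar Z_2)\,dt\ge(K_1-3K_2)S.$$
The variational equation yields $|\partial_s\phi_{t,s}|\le Te^A$. Since $\int_0^T\sup_x|\partial_x^2G|\,dt\le A$, the function $\ell$ is Lipschitz with constant $TAe^A$. Combining these facts with Lemma 5, we obtain
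$$\Xi(S)\le\log16+\eta\,TAe^A.\tag{B4}$$

### 3. Proof of Theorem 2

Take a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,1]$, $\chi=1$ on $[2,\infty)$ and $|\chi'|\le2$. Apply Lemma 2 with
$$w=\chi(R/r)\,v,\qquad r=C_0(\log N)^{-1/3},\qquad\epsilon=N^{-1/5}.$$
The constant $C_0$ is chosen below, and $N$ is large. Put $T=N^{1/4}$, so that w.h.p. $\eta T\le N^{-1/12}$.

Equation (4) and $\sum_j|\partial_jR|\le1$ give
$$\|w-v\|\le2Kr,\qquad\|w(\theta)\|\le K\,\mathbf 1_{R>r},\qquad\|Dw(\theta)\|\le8K\,\mathbf 1_{R>r}.\tag{B5}$$

*Time spent in $\{R>r\}$.* Every solution of Eq. (7) with $\lambda=1$ solves Eq. (B1) on $[-T,0]$, with $\sigma=e^{\epsilon t}\chi(R/r)$. We claim that
$$\int_{-T}^0R^2dt\le C_1/r,\tag{B6}$$
where $C_1$ depends only on $K_1,K_2$.

In case (i), choose $S_*$ with $\Xi(S_*)>\log16$. Suppose that $\int_{-T}^t\sigma R^2=S_*$ for some $t\le0$. Since $\sigma R\le\sigma R^2/r$, on $[-T,t]$ we have $A\le3KS_*/r=O((\log N)^{1/3})$. Then $\eta TAe^A\to0$, which contradicts Eq. (B4) on that interval. Hence $\int_{-T}^0\sigma R^2<S_*$ and $\int_{-T}^0(|G_1|+|G_2|)\le KS_*/r$. Lemma 4 now gives Eq. (B6).

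In case (ii), $|G_1|+|G_2|\le K_2(R|Z_2|+R^2)$. By Lemma 4, $X=\max_{l=1,2}\int_{-T}^0|Z_l|^2$ satisfies $X\le4\pi+4\pi K_2X$. As $4\pi K_2<1$, Eq. (B6) follows.

*Amplitude.* Equation (B6) implies
$$\tau:=\int_{-\infty}^0e^{\epsilon t}\mathbf 1_{R>r}\,dt\le\frac{e^{-\epsilon T}}\epsilon+\frac{C_1}{r^3}\le1+\frac{C_1}{C_0^3}\log N.$$
The derivative $y=\partial_\lambda\theta$ at $\lambda=1$ solves $\dot y=e^{\epsilon t}(Dw\,y+w)$, with $y(-\infty)=0$. By Eq. (B5) and Gronwall's inequality, $\|y(0)\|\le e^{8K\tau}$ for every $\varphi$. Choose $C_0>0$ with $8KC_1/C_0^3\le1/10$. The control (9) then satisfies
$$\|h\|\le2Kr+e^{8K}N^{-1/10}=O\big((\log N)^{-1/3}\big).$$

*Order parameter.* Let $\varphi$ be uniform on $\mathbb T^N$. The function $t\mapsto R(\varphi+\omega t)$ is 1-Lipschitz. Hoeffding's inequality, applied on a time grid of step $r/4$, shows that it stays below $r/2$ on $[-T,0]$, except with probability $O(Tr^{-1}e^{-Nr^2/64})$.

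For such $\varphi$, the solution of Eq. (7) at time $-T$ lies within $Ke^{-\epsilon T}/\epsilon=o(1/N)$ of the uncoupled orbit. It then remains in the region where $w=0$. Thus $\|\Phi_1(\varphi)-\varphi\|=o(1/N)$ outside a set of probability $o(1/N)$.

The mean of $R^2$ over the torus is $1/N$, so that of $R^2\circ\Phi_1$ is $(1+o(1))/N$. The frequencies are almost surely rationally independent. By Weyl's equidistribution theorem, this is also the long-time mean along every controlled orbit. ∎

## Appendix C: Lower bounds at fixed coupling

### 1. Above the threshold

The stability of the locked state is classical [16,17]. To prove Theorem 3(a), we need a trapping region that tolerates inputs of a size independent of $N$. By Eq. (6), it suffices to treat $K_2=0$.

Since $K_1\pi/4>\frac12$, the intermediate value theorem gives $\mu>\frac12$ with
$$\mu=K_1\int_{-1/2}^{1/2}\sqrt{1-x^2/\mu^2}\,dx.$$
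Order the frequencies as in Appendix B, and set
$$s_j=\frac1\mu\Big(\frac{j-1/2}{N}-\frac12\Big),\qquad\theta_j^*=\arcsin s_j,\qquad c_j=\cos\theta_j^*.$$
Write $\langle\cdot\rangle$ for the average over $j$. Then $\langle s\rangle=0$ and $K_1\langle c\rangle\to\mu$. Hence w.h.p. $\|\omega+v(\theta^*)-\frac12\mathbf 1\|=o(1)$. Also $c_j\ge\cos\vartheta>0$, where $\vartheta=\arcsin(1/(2\mu))$.

The Jacobian $J=Dv(\theta^*)$ is symmetric, annihilates $\mathbf 1$, and acts by
$$(Jx)_j=K_1\big(-\langle c\rangle c_jx_j+c_j\langle cx\rangle+s_j\langle sx\rangle\big).$$
For $\langle x\rangle=0$, put $y=x-(\langle cx\rangle/\langle c\rangle)\mathbf 1$. Then $\langle y^2\rangle\ge\langle x^2\rangle$, and the Cauchy–Schwarz inequality gives
$$-\langle xJx\rangle=K_1\big(\langle c\rangle\langle cy^2\rangle-\langle sy\rangle^2\big)\ge K_1\langle c-s^2/c\rangle\langle cy^2\rangle.$$
The Riemann sum $\langle c-s^2/c\rangle$ tends to $\mu\sin2\vartheta>0$. So there is $\gamma>0$, independent of large $N$, such that $\langle xJx\rangle\le-\gamma\langle x^2\rangle$ and $K_1\langle c\rangle c_j\ge\gamma$ for all $j$.

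Let $|x|_2=\langle x^2\rangle^{1/2}$, $\kappa=\gamma/(2K_1)$ and $0<\rho<1$. Define
$$\mathcal T=\{\theta^*+\psi\mathbf 1+x:\ \psi\in\mathbb T,\ \langle x\rangle=0,\ \|x\|\le\rho,\ |x|_2\le\kappa\rho\}.$$
On $\mathcal T$ we have $\dot x=Jx+\zeta$, with $\|\zeta\|\le4K_1\rho^2+2\|h\|+o(1)$. There are two kinds of boundary points.

- Where $|x|_2=\kappa\rho$, we have $\frac d{dt}|x|_2\le-\gamma\kappa\rho+\|\zeta\|$.
- Where $|x_j|=\rho$, the bound $|c_j\langle cx\rangle+s_j\langle sx\rangle|\le|x|_2$ gives $\frac d{dt}|x_j|\le-\gamma\rho/2+\|\zeta\|$.

Fix $\rho$ small, depending only on $K_1$. For large $N$, both derivatives are negative whenever $\|h\|$ is below a positive constant that depends only on $K_1$. Lemma 1 concludes the proof. ∎

### 2. Strong coupling

For Theorem 3(b) we use the invariance of an arc, as in Ref. [18] for pairwise coupling. Let $\mathcal T$ be the set of configurations contained in an arc of length $D=\pi/4$.

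At a boundary point, center the arc at $0$. Then
$$\operatorname{Re}Z_1\ge\cos(D/2),\qquad\operatorname{Re}Z_1^2\ge\cos D,\qquad\operatorname{Re}(Z_2\bar Z_1)\ge\cos(3D/2).$$
For any $i,j$ with $\theta_i=D/2$ and $\theta_j=-D/2$, Eq. (3) gives
$$v_i-v_j=-2\sin(D/2)\operatorname{Re}F_1-2\sin D\operatorname{Re}F_2\le-K_1\sin D-K_2(2\sin2D-\sin D).$$
Since $\omega_i-\omega_j\le1$,
$$\dot\theta_i-\dot\theta_j\le1+2\|h\|-\frac{K_1}{\sqrt2}-\Big(2-\frac1{\sqrt2}\Big)K_2.$$
This is negative when $\|h\|$ is below the stated bound, and Lemma 1 applies. ∎
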